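# Fundamental Limits of Prescribed Performance Consensus for Stochastic Multi-agent Systems with Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which prescribed performance constraints a network of first-order stochastic agents can meet. Each agent has an unknown drift bounded by $F$, noise of intensity at most $\sigma$, and an input bounded by $\mu>F$. It measures the relative positions of its neighbours exactly and has no other means of communication. Performance is the worst-case $L^q$ norm of a relative position. For fixed maximum degree and fixed $\mu/F$, we characterize the achievable exponential funnels, up to constants, on every connected graph of diameter $D$. The final width must be at least of order $(\sigma^2/\mu)(q+\ln D)$, and the funnel must shrink at speed $O((\mu-F)/D)$. These limits hold for all distributed control laws, and a memoryless law attains them. On graphs of polynomial growth, the least input bound that maintains a fixed width is $(\ln D)^{1/2+o(1)}$. Finally, a logarithmic width can be enforced almost surely if the input may exceed $\mu$ by an amount that is exponentially small in mean square.

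## I. Introduction

Consensus protocols coordinate a network using only information about neighbouring agents [1]. Prescribed performance control (PPC) [2] and funnel control [3] add the requirement that errors stay inside a funnel chosen in advance. For deterministic networks, this has been achieved for second-order agents [4], heterogeneous agents on connected graphs [5], and higher-order formations [6].

Less is known in the presence of noise. Jagtap and Dimarogonas [7] introduced the PPC consensus problem for stochastic agents. They treated identical agents on a tree, driven by a common Brownian motion, and left cycles and heterogeneous agents open. Related works study funnel control of the mean of a diffusion [8], centralized almost sure invariance [9], and adaptive constrained consensus with saturation [10].

These works do not say which specifications a large noisy network can meet with given actuators. Known limitations of local feedback concern, for example, linear controllers [11] or homogeneous discrete-time controllers for chains of double integrators [12]. They do not cover first-order agents with nonlinear controllers and exact, continuous, undelayed measurements.

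This paper answers the question for heterogeneous agents with bounded drift and bounded noise intensity, using relative measurements only.

1. For fixed degree and fixed ratio of input bound to drift bound, we characterize up to constants the exponential funnels achievable in the $q$th moment (Theorem III.1). In particular, no control law has performance independent of the diameter.
2. With a small unbounded correction, the same law enforces a logarithmic width almost surely (Theorem III.6). On trees of bounded degree, edge-wise barrier laws with bounded mean-square input need a width linear in the number of agents (Proposition IV.1).
3. On graphs of polynomial growth, maintaining a fixed width takes actuators of size $\sqrt{\ln D}$, up to powers of $\ln\ln D$ (Corollary III.8).

The closest earlier results concern gradient clock synchronization, where adversarial message delays or measurement errors force a skew of order $\ln D$ between neighbours [13]–[16]. From that literature we take the nested-segment induction [13], [14], as well as the alternating fast and slow thresholds and their contraction argument [14], [15]. Our model has neither delays nor measurement errors. We show instead that process noise and saturation together limit the speed of information, using the entropy hierarchy method of [17], [18]. The upper bounds require last-passage estimates for unbounded, correlated noise. The third result uses the input as a signal, an idea going back to [19].

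Section II formulates the problem. Section III contains the main results, Section IV examines edge-wise laws, and Section V concludes.

## II. Preliminaries and Problem Statement

### A. Notations

We work on a probability space with a filtration $(\mathcal F_t)$ satisfying the usual conditions and a finite-dimensional Brownian motion $W$. For $q\ge1$, let $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. We write $a_+=\max\{a,0\}$, and $\operatorname{sat}$ is the projection onto $[-1,1]$. The oscillation of a function on an interval is its maximum minus its minimum.

### B. Graph Theory

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with $n\ge2$ vertices. It has neighbour sets $\mathcal N_i$, distance $d(i,j)$, diameter $D$, and maximum degree $\Delta$. It has *growth exponent* $\alpha$ if every ball of radius $r$ contains at most $(r+1)^\alpha$ vertices. Paths, rings and grids of fixed dimension have such an exponent, independent of their size.

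### C. System Description

Fix $F,\sigma>0$. The agents are

$$
\mathrm dx_i=\big(u_i+f_i(t,x)\big)\mathrm dt+\mathrm dM_i,\qquad M_i(t)=\int_0^t g_i(s,x)^T\mathrm dW_s, \tag{1}
$$

with $x_i\in\mathbb R$. They are *admissible* if $|f_i|\le F$, $\|g_i\|\le\sigma$, and $f_i,g_i$ are measurable and locally Lipschitz in $x$, uniformly in $t$. These functions are unknown to the controller. For an edge $e=(i,j)$, put $\bar x_e=x_i-x_j$.

The lower bounds use only the *test agents*

$$
\mathrm dx_i=(u_i+w_i(t))\,\mathrm dt+\sigma\,\mathrm dW_i, \tag{2}
$$

where $w$ is deterministic, $|w_i|\le F$, and the $W_i$ are independent.

**Definition II.1.** In a *distributed law*, each $u_i(t)$ is a progressively measurable functional of the past of $(x_j-x_i)_{j\in\mathcal N_i}$ and of a shared random seed independent of $W$. The functional may depend on $i$, the whole graph, and all parameters. The law is *$\mu$-bounded* if $|u_i|\le\mu$.

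Under any bounded law, (2) has a unique weak solution by Girsanov's theorem. We will use two standard estimates.

**Lemma II.2.** (a) If $O$ is the oscillation of $M_i$ on $[s,s+h]$ and $a>0$, then $\mathbb E[e^{aO}\mid\mathcal F_s]\le8e^{2a^2\sigma^2h}$.

(b) If $X\ge0$, $\beta>0$ and $\mathbb Ee^{\beta X}\le e^A$, then $\|X\|_q\le(A+q)/\beta$.

*Proof.* For (a), use $O\le2\sup|M_i-M_i(s)|$ and apply Doob's $L^2$ inequality to $e^{\pm a(M_i-M_i(s))}$. For (b), Markov's inequality shows that $\beta X-A$ is stochastically dominated by a unit exponential variable. ∎

### D. Prescribed Performance

We use the performance function

$$
\rho(t)=(\rho_0-\rho_\infty)e^{-\epsilon t}+\rho_\infty,\qquad \rho_0\ge\rho_\infty>0,\quad\epsilon>0 .
$$

For (2) with bounded inputs, $\bar x_e(t)$ has full support when $t>0$. Hence neither hard constraints nor the moment bounds on a transformed error used in [7] are possible. We therefore constrain the moments of the error itself, and return to hard constraints in Section III-C.

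**Definition II.3.** The function $\rho$ is *achievable* if some $\mu$-bounded distributed law gives $\|\bar x_e(t)\|_q\le\rho(t)$ for all $e$ and $t\ge0$, all admissible agents, and all initial states with $\max_e|\bar x_e(0)|\le\rho_0/2$.

We also define $\rho_q^*(\mu)$ as the infimum, over $\mu$-bounded distributed laws, of $\sup\|\bar x_e(t)\|_q$. Here $x(0)=0$, and the supremum is over edges, times and admissible agents.

### E. Problem Statement

**Problem II.4.** Determine which performance functions are achievable for a given $\mu$, and how large $\mu$ must be to maintain a given width.

## III. Consensus Control with Optimal Performance Guarantees

**Theorem III.1.** *Let $\mu>F$, $q\ge1$ and $\rho_0\ge4\rho_\infty$. There are $c,C>0$, depending only on $\Delta$ and $\mu/F$, with the following properties.*

*(i) If $\rho$ is achievable, then*
$$\rho_\infty\ge c\,\frac{\sigma^2}{\mu}(q+\ln D)\qquad\text{and}\qquad\epsilon\rho_0\le\frac{30(\mu-F)}{D}.$$

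*(ii) The memoryless law (9) achieves $\rho$ if*
$$\rho_\infty\ge C\,\frac{\sigma^2}{\mu}(q+\ln D)\qquad\text{and}\qquad\epsilon\rho_0\le\frac{\mu-F}{4D}.$$

### A. Necessary Conditions

Put $\tau=\sigma^2/(32\Delta\mu^2)$. The next lemma shows that information needs time of order $\tau$ per edge, however discontinuous the law is.

**Lemma III.2.** *Fix a $\mu$-bounded distributed law, an initial state, a vertex $a$, and $L>0$. Consider (2) with two bounded deterministic disturbances $w,\tilde w$ satisfying $|w_i-\tilde w_i|\le2\mu$. Suppose that $w_i(t)=\tilde w_i(t)$ whenever $t\le t_0$ or $d(a,i)<L/2$. Then*

$$|\mathbb E_wu_a(t)-\mathbb E_{\tilde w}u_a(t)|\le5\mu\sqrt\Delta\,e^{-L/8}\qquad\text{for }t\le t_0+L\tau .$$

*Proof.* By conditioning, we may fix the seed. For $A\subseteq\mathcal V$, let $\mathcal F_t^A$ be generated by $(x_i)_{i\in A}$ up to time $t$. Let $\mathcal H_A(t)$ be the relative entropy of $\mathbb P_w$ with respect to $\mathbb P_{\tilde w}$ on $\mathcal F^A_t$. Then $\mathcal H_A(t_0)=0$.

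By the innovation theorem [20, Ch. 7], in its own filtration $(x_i)_{i\in A}$ has diffusion coefficient $\sigma I$ and drift $\mathbb E_w[u_i\mid\mathcal F_t^A]+w_i$. The same holds with $\tilde w$. These drifts are bounded, so Girsanov's formula gives, for almost every $t$,

$$
\dot{\mathcal H}_A=\frac1{2\sigma^2}\sum_{i\in A}\mathbb E_w\Big|\mathbb E_w[u_i\mid\mathcal F_t^A]-\mathbb E_{\tilde w}[u_i\mid\mathcal F_t^A]+w_i-\tilde w_i\Big|^2 .
$$

For $i\in A$, the input $u_i(t)$ is $\mathcal F_t^{A\cup\mathcal N_i}$-measurable. Pinsker's inequality for the conditional laws and the chain rule for entropy give

$$
\mathbb E_w\big|\mathbb E_w[u_i\mid\mathcal F_t^A]-\mathbb E_{\tilde w}[u_i\mid\mathcal F_t^A]\big|^2\le2\mu^2(\mathcal H_{A\cup\mathcal N_i}-\mathcal H_A).
$$

With $\gamma=2\mu^2/\sigma^2$, we obtain

$$
\dot{\mathcal H}_A\le\gamma\sum_{i\in A}\big(\mathcal H_{A\cup\mathcal N_i}-\mathcal H_A+2\cdot\mathbf 1_{d(a,i)\ge L/2}\big). \tag{3}
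$$

This finite linear system has nonnegative off-diagonal coefficients, so the comparison principle applies. Define

$$
\varphi_i(t)=2\exp\big(4\Delta\gamma(t-t_0)-(L/2-d(a,i))_+\big).
$$

Then $\sum_{j\in\mathcal N_i}\varphi_j\le e\Delta\varphi_i$, and $\varphi_i\ge2$ when $d(a,i)\ge L/2$. Since $e\Delta+1\le4\Delta$, the sums $\sum_{i\in A}\varphi_i$ form a supersolution of (3).

For $A=\{a\}\cup\mathcal N_a$ and $t\le t_0+L\tau$, this gives $\mathcal H_A(t)\le4e\Delta e^{-L/4}$. By Pinsker's inequality, the difference of the expected inputs is at most $\mu\sqrt{2\mathcal H_A(t)}$. ∎

**Theorem III.3.** *Let $\mu\ge F$, $B=\lceil4\mu/F\rceil$ and $L_0=\lceil8\ln(10\sqrt\Delta\,\mu/F)\rceil$. For every $\mu$-bounded distributed law, initial state and $t_*\ge0$, there are test agents, an edge $e$ and a time $t\ge t_*$ such that*

$$
\mathbb E|\bar x_e(t)|\ge\frac{F\sigma^2}{64\Delta\mu^2}\Big\lfloor\log_B\frac D{L_0}\Big\rfloor . \tag{4}
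$$

*Proof.* Let $J=\lfloor\log_B(D/L_0)\rfloor$, which we may assume positive. Define the *slope* of a shortest path from $a$ to $b$ as $\mathbb E[x_a-x_b]/d(a,b)$. Take $w=0$ until $t_*$, and orient a shortest path of length $L_0B^J$ so that its slope at $t_*$ is nonnegative.

Suppose that $w$ has been chosen up to $t_0$, and that a shortest path of length $BL$, with $L\ge L_0$, has slope at least $p$ at $t_0$. Put $T=L\tau$, and first continue with $w=0$. By time $t_0+T$, the slope has decreased by at most $2\mu T/(BL)\le F\tau/2$. Hence some subpath of length $L$, say from $a$ to $b$, has slope at least $p-F\tau/2$ at that time.

Now consider another continuation $w'$ on $(t_0,t_0+T]$. Set $w_i'=F$ if $d(a,i)<L/2$, and $w'_i=-F$ otherwise. In particular, $w'_i=-F$ when $d(b,i)<L/2$.

Adding the same function of time to every disturbance does not change the distribution of the relative positions or of the inputs. We may therefore apply Lemma III.2 at $a$ with $\tilde w=w'-F\mathbf 1_{t>t_0}$, and at $b$ with $\tilde w=w'+F\mathbf 1_{t>t_0}$. At time $t_0+T$ we obtain

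$$
\mathbb E_{w'}[x_a-x_b]-\mathbb E_w[x_a-x_b]\ge2FT-10\mu\sqrt\Delta\,e^{-L/8}T\ge FT .
$$

Under $w'$, the subpath thus has slope at least $p+F\tau/2$.

After $J$ such steps, a path of length $L_0$ has slope at least $JF\tau/2$. One of its edges satisfies (4). ∎

*Proof of Theorem III.1(i).* Letting $t_*\to\infty$ shows that $\rho_\infty$ is at least the right side of (4).

For test agents with $w=0$, Gaussian moments give an absolute constant $c_0>0$ such that

$$2\rho(t)\ge\|\bar x_e(t+T)-\bar x_e(t)\|_q\ge c_0\sigma\sqrt{qT}-2\mu T .$$

Maximizing over $T$ and letting $t\to\infty$ gives $\rho_\infty\ge c_0^2q\sigma^2/(16\mu)$. Together, the two bounds prove the first inequality.

For the second, choose $a,b$ with $d(a,b)=D$. Take $x_i(0)=\rho_0d(a,i)/2$, $w_b=F$ and $w_a=-F$. Then

$$D\rho(t)\ge\mathbb E[x_b(t)-x_a(t)]\ge D\rho_0/2-2(\mu-F)t .$$

At $t=2/\epsilon$ we have $\rho(t)\le0.36\rho_0$, which gives the claim. ∎

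### B. A Memoryless Control Law

For $\kappa>0$ and a position vector $y$, define two margins and a switching function:

$$
s_i^+=\rho-\max_{j\in\mathcal N_i}(y_j-y_i),\qquad s_i^-=\rho-\max_{j\in\mathcal N_i}(y_i-y_j),\qquad
\Theta_i=\frac{s_i^--s_i^+}{\kappa}+\cos\frac{s_i^+}{\kappa}.
$$

The function $\Theta_i$ decreases in $s_i^+$ and increases in $s_i^-$.

We first prove a deterministic estimate for arbitrary continuous perturbations $M_i$. A *backward walk* consists of successively adjacent vertices $j_0,\dots,j_r$ and times $\theta_0\ge\dots\ge\theta_{r+1}\ge0$. It makes $r$ jumps and has gain

$$\Gamma=\sum_{a=0}^r\big(M_{j_a}(\theta_a)-M_{j_a}(\theta_{a+1})\big).$$

Given $\nu>0$ and $\delta\in(0,1)$, put $K=12/\delta$ and

$$
\Lambda_k(t)=\sup\Big\{K|\Gamma|-\kappa r-\tfrac{\delta\nu}2(t-\theta_{r+1})\Big\}\ge0,
$$

where the supremum is over walks with $j_0=k$ and $\theta_0\le t$. Prefixing instantaneous jumps to a walk shows that

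$$
\Lambda_l(t-T)\le\Lambda_k(t)+\kappa d(k,l)+\delta\nu T/2 . \tag{5}
$$

**Lemma III.4.** *Let $y_i(t)=y_i(0)+\int_0^t(v_i+w_i)\,\mathrm ds+M_i(t)$, where $|w_i|\le(1-\delta)\nu$ and*

$$
v_i\ge-\nu\ \text{ always},\qquad v_i\ge\nu\ \text{ if }\Theta_i\ge\tfrac12,\qquad v_i=-\nu\ \text{ if }\Theta_i\le-\tfrac12\text{ and }s_i^+\ge\kappa . \tag{6}
$$

*Suppose that $|\dot\rho|\le\delta\nu/(4D)$, $\max_e|\bar y_e(0)|\le\rho_0-\rho_\infty$, and $\rho_\infty\ge R:=75\kappa\ln(2D)/\delta$. Then, for all $j,k,t$,*

$$
y_j(t)-y_k(t)\le(\rho(t)-\rho_\infty+R)\,d(j,k)+\Lambda_k(t). \tag{7}
$$

*Proof.* Add $\nu t$ to every $y_i$. This preserves relative positions and makes the control term $v_i+\nu$ nonnegative. Set

$$
F_1=(1-\tfrac{3\delta}4)\nu,\qquad\ell_m=\rho-m\pi\kappa,\qquad\Psi^m_k=\max_j\{y_j-y_k-\ell_md(j,k)\}.
$$

Let $m\ge1$ be odd with $(m+2)\pi\kappa\le\rho_\infty$. Then $\ell_{m+2}\ge0$, and $\Psi_k^{m+2}(0)=0$ for all $k$.

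*Step 1: two families of walks.* Given a root $k$, let $z_j=y_j-\ell_md(j,k)$. Suppose that $j\ne k$ and $z_{j'}<z_j+\kappa/5$ for all $j'\in\mathcal N_j$. Then $s_j^+\ge(m\pi-1/5)\kappa$. Considering a neighbour closer to $k$ also gives $s_j^-\le(m\pi+1/5)\kappa$. Hence

$$\Theta_j\le\tfrac25-\cos\tfrac15<-\tfrac12,$$

and by (6) the drift of $z_j$ is at most $F_1$.

Given a root $i$, let $z'_j=-y_j-\ell_{m+1}d(j,i)$. The same hypothesis for $z'$ and $j\ne i$ gives $s_j^-\ge((m+1)\pi-1/5)\kappa$ and $s_j^+\le((m+1)\pi+1/5)\kappa$. Thus $\Theta_j>1/2$, and the drift of $z_j'$ is at most $F_1-2\nu<0$.

Fix $t_0=t-T\ge0$. Starting from $(j,t)$, go backward in time. Whenever some neighbour's value of $z$ exceeds the current value by at least $\kappa/5$, jump to that neighbour. Stop at the root or at time $t_0$.

There are finitely many jumps. Otherwise the jump times would converge, and uniform continuity would force $z$ to infinity along the walk. If the walk ends at $(l,\theta)$, then

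$$z_j(t)\le z_l(\theta)+F_1(t-\theta)+|\Gamma|-\kappa r/5 .$$

The same construction applies to $z'$, with $F_1-2\nu$ in place of $F_1$.

*Step 2: a recursion.* Write $\Lambda=\Lambda_k(t)$, which we may assume finite, and put $N=(\Lambda+\delta\nu T/2)/K$. By (5), every walk within $[t_0,t]$ satisfies

$$|\Gamma|\le N+\kappa\big(r+d(j_0,k)\big)/12 .$$

Run the walk for $z$ from $(j,t)$ with root $k$, and let it end at $(i,\theta)$. Since $d(j,k)\le r+d(i,k)$,

$$z_j(t)\le z_i(\theta)+F_1T+N+\kappa d(i,k)/12 .$$

If $i=k$, nonnegativity of the control gives $y_k(\theta)\le y_k(t)+F_1T+N$. Hence $z_j(t)-y_k(t)\le2F_1T+2N$.

If $i\ne k$, then $\theta=t_0$. Run the walk for $z'$ from $(k,t)$ with root $i$. If it reaches $i$, nonnegativity of the control of $i$ gives

$$z'_k(t)\le-y_i(t_0)+F_1T+2N+\kappa d(i,k)/12 .$$

Otherwise it ends at some $(l,t_0)$, and

$$z'_k(t)\le-y_i(t_0)+F_1T+N+\Psi_l^{m+2}(t_0)-\pi\kappa d(i,l)-2\nu T .$$

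Now use $-y_k(t)=z_k'(t)+\ell_{m+1}(t)d(i,k)$ and $\ell_m(t_0)-\ell_{m+1}(t)\ge\pi\kappa$. In every case,

$$
\Psi_k^m(t)\le2F_1T+3N+\max_l\big(\Psi_l^{m+2}(t-T)-\kappa d(k,l)-2\nu T\big)_+ . \tag{8}
$$

*Step 3: contraction.* On a fixed finite horizon, let $A_m=\sup_{k,t}(\Psi_k^m(t)-\Lambda_k(t))_+<\infty$. In (8), choose

$$T=\min\Big\{t,\ \frac{A_{m+2}+\Lambda}{(2-\delta/2)\nu}\Big\}.$$

The last term of (8) vanishes, by the initial condition if $T=t$ and by (5) otherwise. We have $3N=\delta\Lambda/4+\delta^2\nu T/8$ and $2F_1+\delta^2\nu/8\le(1-\delta/4)(2-\delta/2)\nu$. Therefore

$$\Psi^m_k(t)\le(1-\tfrac\delta4)(A_{m+2}+\Lambda)+\tfrac\delta4\Lambda,\qquad\text{so}\qquad A_m\le(1-\tfrac\delta4)A_{m+2}.$$

Let $\bar m$ be the largest odd integer with $(\bar m+2)\pi\kappa\le\rho_\infty$. Since $A_{\bar m+2}\le A_{\bar m}+2\pi\kappa D$, the contraction gives $A_{\bar m}\le8\pi\kappa D/\delta$.

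Take $m=\bar m-2\lceil(4/\delta)\ln D\rceil$. The definition of $R$ ensures that $m\ge1$ and $\ell_m+8\pi\kappa/\delta\le\rho-\rho_\infty+R$. Iterating the contraction gives $A_m\le8\pi\kappa/\delta$. This proves (7) for $j\neq k$, and the case $j=k$ is trivial. ∎

We propose the control law

$$
u_i=\mu\operatorname{sat}(2\Theta_i), \tag{9}
$$

where $\Theta_i$ is evaluated at $y=x$ and

$$
\nu=\mu,\qquad\delta=1-\frac F\mu,\qquad\beta=\frac{\delta^3\mu}{(48\sigma)^2},\qquad\kappa=\frac{20\ln(2\Delta)}\beta . \tag{10}
$$

This law is Lipschitz and satisfies (6). It uses neither $n$ nor $D$.

**Lemma III.5.** *With the parameters (10), the martingales in (1) satisfy $\mathbb Ee^{\beta\Lambda_k(t)}\le e^8$ for all $k,t$.*

*Proof.* Set $M_i=0$ at negative times. Going backward from $t$, divide time into cells of length $h=(\beta K\sigma)^{-2}$. Note that $\beta\delta\mu h/2=8$. Extend a walk that ends in the $N$th cell, without further jumps, so that it covers the first $N$ cells.

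Assign each jump to one cell. If a cell contains $r$ jumps, divide it into $r+1$ equal subcells. The walk in this cell then consists of $2r+1$ pieces, each at one vertex and within one subcell. Given the entry vertex, there are at most $\binom{2r}r\Delta^r\le(4\Delta)^r$ possible lists of vertex–subcell pairs.

The original $|\Gamma|$ is at most the sum of the corresponding subcell oscillations. For a fixed list in one cell, denote this sum by $S$. Conditionally on the past before that cell, Hölder's inequality and Lemma II.2(a) bound the expectation of $e^{\beta KS}$ by

$$8\exp\frac{2(2r+1)^2}{r+1}\le8e^{8r+4}.$$

For fixed lists in all $N$ cells, these bounds multiply by successive conditioning. Summing over lists, with the jump penalty included, contributes at most

$$\sum_{r\ge0}8e^{8r+4}(4\Delta)^re^{-\beta\kappa r}\le16e^4<e^7$$

per cell. Hence $\mathbb Ee^{\beta\Lambda_k(t)}\le\sum_{N\ge1}e^{7N-8(N-1)}\le e^8$. ∎

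*Proof of Theorem III.1(ii).* For $C$ large enough, $\rho_\infty\ge R+2(8+q)/\beta$. Lemma III.4 then applies to almost every sample path. Lemmas III.5 and II.2(b) give

$$\|\bar x_e(t)\|_q\le\rho(t)-\rho_\infty+R+2(8+q)/\beta\le\rho(t).\qquad∎$$

### C. Almost Sure Performance

To enforce hard constraints, we add a barrier that acts only on an agent lagging far behind a neighbour:

$$
u_i=\mu\operatorname{sat}(2\Theta_i)+\mu\big(\kappa/s_i^+-1\big)_+^2 . \tag{11}
$$

**Theorem III.6.** *Let $\mu>F$, use the parameters (10), and let $R=75\kappa\ln(2D)/\delta$. Suppose that $\rho_\infty\ge2R$, $|\dot\rho|\le(\mu-F)/(4D)$ and $\max_e|\bar x_e(0)|\le\rho_0-\rho_\infty$. For all admissible agents, the closed loop (1), (11) has a unique global solution, and*

$$
\mathbb P\big(|\bar x_e(t)|<\rho(t)\ \text{ for all }e\text{ and all }t\ge0\big)=1,\qquad
\sup_{i,t}\mathbb E(|u_i(t)|-\mu)_+^2\le C\mu^2e^{-\beta\rho_\infty/2}.
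$$

*Here $C$ depends only on $\Delta$ and $\mu/F$.*

*Proof.* The coefficients are locally Lipschitz inside the funnel, so a unique solution exists until it reaches the boundary. For $j\in\mathcal N_i$, define

$$s_{ij}=\rho-x_j+x_i,\qquad p_{ij}=(\kappa/s_{ij}-1)_+,\qquad p_i=\max_{j\in\mathcal N_i}p_{ij}.$$

The barrier term in (11) is $\mu p_i^2$. Fix a vertex $k$ and put

$$
\omega_i=\exp\Big(\beta\big[x_i-x_k-(\rho-\rho_\infty+R+\kappa)d(i,k)\big]\Big),\qquad V=\sum_i\omega_i\sum_{j\in\mathcal N_i}p_{ij}^4 .
$$

If $p_{ij}>0$, then $x_j-x_i>\rho-\kappa$. Consequently,

$$\omega_i\le\vartheta\omega_j,\qquad\vartheta:=e^{-\beta(\rho_\infty-R-2\kappa)}\le(2\Delta)^{-42}. \tag{12}$$

As a function of $s_{ij}$, the quantity $p_{ij}^4$ is $C^2$. Its first derivative is $-4p_{ij}^3(1+p_{ij})^2/\kappa$, and its second is at most $20(1+p_{ij})^6/\kappa^2$. Both vanish when $p_{ij}=0$. Using $-u_k\le\mu$ in the drift of $\omega_i$, Itô's formula bounds the drift $\mathcal LV$ of $V$ by

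$$
\frac\kappa\mu\mathcal LV\le-4\sum_i\omega_ip_i^7+4\sum_{(i,j):\,p_{ij}>0}\omega_i(1+p_i)^5p_j^2+C\sum_{i:\,p_i>0}\omega_i(1+p_i^6).
$$

The first sum comes from the neighbour attaining $p_i$. By (12) and Young's inequality, each term of the second sum satisfies

$$\omega_i(1+p_i)^5p_j^2\le\vartheta^{2/7}\big[\omega_i(1+p_i)^7+\omega_jp_j^7\big].$$

Since $(1+p)^7\le64(1+p^7)$ and $65\Delta\vartheta^{2/7}\le1/2$, the second sum is at most $\frac12\sum_{p_i>0}\omega_i(1+p_i^7)$. The remaining negative seventh powers absorb the lower powers. Applying (12) once more gives

$$
\frac\kappa\mu\mathcal LV\le-V+C\sum_{i:\,p_i>0}\omega_i\le-V+C\Delta\vartheta\sum_j\omega_j . \tag{13}
$$

Inside the funnel, the weights lie between positive deterministic constants. Thus $V$ diverges at the boundary, while its drift is bounded above. Stopping when $V$ reaches a level tending to infinity shows that the boundary is almost surely never reached.

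The law (11) satisfies (6), so Lemma III.4 now applies. It gives

$$\sum_j\omega_j\le e^{\beta\Lambda_k}\sum_{r\ge0}(\Delta e^{-\beta\kappa})^r\le2e^{\beta\Lambda_k}.$$

Since $V(0)=0$, inequality (13), Lemma III.5, localization and Fatou's lemma yield $\mathbb EV(t)\le C\vartheta$. Finally, $\omega_k=1$ implies $(|u_k|-\mu)_+^2\le\mu^2p_k^4\le\mu^2V$, and $\vartheta\le Ce^{-\beta\rho_\infty/2}$. ∎

### D. The Least Input Bound for a Given Width

For large $\mu$, the coefficient of $\ln D$ in the guarantee for (9) has order $\sigma^2/\mu$. In (4) it is only about $F\sigma^2/\mu^2$. On graphs of polynomial growth, a law with memory closes this gap up to factors of $\ln(\mu/F)$.

**Theorem III.7.** *Let $\mathcal G$ have growth exponent $\alpha$. Let $2F\le\nu\le\mu/4$ and $\lambda=\ln(\mu/\nu)$. Then*

$$
\rho_q^*(\mu)\le C\sigma^2\lambda\Big(\frac{\nu}{\mu^2}\ln(2D)+\frac{\lambda+q}\nu\Big),
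$$

*where $C$ depends only on $\alpha$.*

*Proof.* Rescale space and time so that $\sigma=\mu=1$. All constants depend only on $\alpha$; note that $\Delta\le2^\alpha$. For a large constant $C_1$, set

$$
\zeta=C_1\lambda,\qquad H=(\zeta/\nu)^2,\qquad J=\Big\lfloor\frac H{2000\zeta}\Big\rfloor,\qquad h=\frac HJ,\qquad\kappa=32\nu h .
$$

Then $2000\zeta\le h\le4000\zeta$. We will use Lemma III.4 with $\delta=1/2$, $K=24$, and the constant funnel $\rho=R=150\kappa\ln(2D)$.

*Step 1: the law.* Round $m$ is the interval $[mh,(m+1)h)$. Let $\psi$ equal $1$ on the first half of each round and $-1$ on the second half. In round $m$, agent $i$ chooses a sign $\chi_i^m\in\{-1,1\}$ and applies

$$u_i=\chi_i^m(\nu+\psi/2).$$

Thus $|u_i|\le1$. After the round, it estimates each neighbour's sign $\chi_j^m$ by the sign of

$$
\int\psi\,\mathrm d(x_j-x_i)+\frac h2\chi_i^m=\frac h2\chi_j^m+\int\psi(f_j-f_i)\,\mathrm dt+\int\psi\,\mathrm d(M_j-M_i),
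$$

where the integrals are over the round. The drift integral has absolute value at most $h/4$, and the martingale has quadratic variation at most $4h$. Hence the conditional probability of a decoding error is at most $2e^{-h/128}$.

Set all variables to zero at negative times. Define *virtual positions* by

$$
y_i(mh)=\frac1J\sum_{l=0}^{J-1}\Big[x_i((m-l)h)+\nu h\sum_{m-l\le l'<m}\chi_i^{l'}\Big],
$$

with linear interpolation between rounds. Using its measurements and decoded signs, agent $i$ computes an estimate of $\Theta_i$ at $y(mh)$. It takes $\chi_i^m$ to be the sign of this estimate, with ties resolved as $+1$. This defines a distributed law. The estimate is exact if $i$ made no decoding error in the preceding $J$ rounds.

*Step 2: the virtual dynamics.* During round $m$,

$$
\dot y_i=\nu\chi_i^m+w_i+\xi_i^m/H,\qquad\xi_i^m=M_i((m+1)h)-M_i((m+1)h-H).
$$

Here $w_i$ is an average of $f_i$, so $|w_i|\le\nu/2$.

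Call the round *good* for $i$ if $i$ made no decoding error in the preceding $J$ rounds and $|\xi_j^m|\le\nu H$ for all $j\in\mathcal N_i\cup\{i\}$. In a good round, each margin of $i$ changes by at most $5\nu h$. Thus $\Theta_i$ changes by at most $15\nu h/\kappa<1/2$, and $v_i:=\nu\chi_i^m$ satisfies (6). In other rounds, define $v_i=\nu\operatorname{sign}\Theta_i$, and count the discrepancy as part of the perturbation.

Lemma III.4 therefore applies to $y$, with a perturbation $\tilde M$ satisfying

$$|\dot{\tilde M}_i|\le|\xi_i^m|/H+2\nu\mathbf 1\{\text{round }m\text{ is not good for }i\}.$$

*Step 3: the perturbation.* Block $b$ is the interval $[bH,(b+1)H]$. Let $O_i^b$ be the largest oscillation in this block among $M_j$, $j\in\mathcal N_i\cup\{i\}$. Put

$$Q_i^b=3O_i^b+2\nu H\,\mathbf 1\{i\text{ makes a decoding error for a round of block }b\}.$$

Throughout block $b$, we have $H|\dot{\tilde M}_i|\le Q_i^{b-1}+Q_i^b$. For large $C_1$, the event in the indicator has conditional probability at most $2\Delta Je^{-h/128}\le e^{-8\zeta}$. Cauchy–Schwarz and Lemma II.2(a) give

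$$\mathbb E\big[e^{2Q_i^b/\sqrt H}\mid\mathcal F_{bH}\big]\le C_0,$$

with $C_0$ independent of $C_1$.

Let $\Lambda$ be formed from $\tilde M$, and put $\beta'=1/(K\sqrt H)$. Then $\beta'\kappa\ge\nu^2$. Extend each walk to cover $N$ whole blocks, beginning with the one containing $t$, so that $t-\theta_{r+1}\ge(N-2)H$.

If the walk makes $r$ jumps in block $b$, it stays within distance $r$ of its entry vertex. Its absolute gain there is at most $Q_i^{b-1}+Q_i^b$ for some $i$ in this ball. Record $r$, this vertex $i$, and the exit vertex. Given $r$, there are at most $(r+1)^{2\alpha}$ choices.

For a fixed record of all $N$ blocks, each block index occurs in at most two of the terms $Q$. Successive conditioning therefore bounds $\mathbb E\exp(\sum Q/\sqrt H)$ by $C_0^{N+1}$. Moreover,

$$C_0\sum_{r\ge0}(r+1)^{2\alpha}e^{-\nu^2r}\le e^{C_2\lambda},$$

with $C_2$ independent of $C_1$. The time penalty per block is $\beta'\nu H/4=\zeta/96$. Choosing $C_1\ge96(C_2+1)$, we obtain

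$$\mathbb Ee^{\beta'\Lambda_k(t)}\le C_0\sum_{N\ge1}e^{C_2\lambda N-(N-2)\zeta/96}\le e^{C\lambda}.$$

By Lemma II.2(b), $\|\Lambda_k(t)\|_q\le C\lambda(\lambda+q)/\nu$.

*Step 4: the true positions.* The uncontrolled part of $y_i(t)$ is an average of the uncontrolled part of $x_i$ over a window of length $H$ containing $t$. The term $\psi/2$ displaces $x_i$ by at most $h/4$. Hence, in block $b$,

$$|x_i-y_i|\le h/4+FH+O_i^{b-1}+O_i^b .$$

The $L^q$ norm of the right side is also at most $C\lambda(\lambda+q)/\nu$. Combining this with (7) and $R\le C\nu\lambda\ln(2D)$, and undoing the scaling, proves the theorem. ∎

**Corollary III.8.** *Fix $F,\sigma,q,\alpha$ and a width $\bar\rho>0$. Let $\mu^*=\inf\{\mu:\rho_q^*(\mu)\le\bar\rho\}$. There are $c,C>0$ such that every graph of growth exponent $\alpha$ and sufficiently large diameter satisfies*

$$
c\sqrt{\frac{\ln D}{\ln\ln D}}\le\mu^*\le C\sqrt{\ln D}\,(\ln\ln D)^{3/2}.
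$$

*Proof.* At $\mu=c\sqrt{\ln D/\ln\ln D}$, the right side of (4) is at least $F\sigma^2/(128\Delta c^2)$ for large $D$. This exceeds $\bar\rho$ when $c$ is small. The lower bound follows because $\rho_q^*$ is nonincreasing in $\mu$.

For the upper bound, apply Theorem III.7 with $\nu=C'(\ln\ln D)^2$ and $\mu=C\sqrt{\ln D}(\ln\ln D)^{3/2}$. For large $D$ we have $\lambda\le\ln\ln D$. Choosing first $C'$ and then $C$ large makes each term at most $\bar\rho/2$. ∎

## IV. Example: Edge-wise Laws on Trees

For a constant funnel $\rho$, the laws of [7], and those of [5] with smooth coupling functions, have the form

$$u_i=-\frac{\partial}{\partial x_i}\sum_eU_e(\bar x_e).\tag{14}$$

We consider smooth potentials $U_e$ that tend to $+\infty$ at both ends of $(-\rho,\rho)$.

**Proposition IV.1.** *Let $\mathcal G$ be a tree and $x(0)=0$. Suppose that, for all test agents with constant $w$, the law (14) keeps every edge inside $(-\rho,\rho)$ almost surely and satisfies $\sup_{i,t}\mathbb Eu_i(t)^2\le\mu^2$. Then*

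$$\rho\ge\frac{F\sigma^2(n-1)}{2\Delta\mu^2}.$$

*Proof.* The largest branch at a centroid of the tree is a set $S$ with $(n-1)/\Delta\le|S|\le n/2$. It is attached by one edge $e=(i,j)$, with $i\in S$. For $|a|\le F|S|$, take $w=a/|S|$ on $S$ and $w=-a/(n-|S|)$ elsewhere. Then $w^Tx=\sum_{e'}a_{e'}\bar x_{e'}$ for some coefficients with $a_e=a$.

The edge process is a nonexplosive, nondegenerate reversible diffusion. It therefore converges in law to its invariant probability, whose density is proportional to

$$\prod_{e'}\exp\Big(\frac2{\sigma^2}\big(a_{e'}\bar x_{e'}-U_{e'}(\bar x_{e'})\big)\Big).$$

Under this measure, $\mathbb Eu_i^2\le\mu^2$ by Fatou's lemma. The edges are independent, so $\operatorname{Var}U_e'(\bar x_e)\le\mu^2$. Integration by parts gives $\operatorname{Cov}(\bar x_e,U_e'(\bar x_e))=\sigma^2/2$. By Cauchy–Schwarz,

$$\frac{\mathrm d}{\mathrm da}\mathbb E\bar x_e=\frac2{\sigma^2}\operatorname{Var}\bar x_e\ge\frac{\sigma^2}{2\mu^2}.$$

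Integrate over $|a|\le F|S|$ and use $|\mathbb E\bar x_e|\le\rho$. ∎

Thus, with bounded degree and bounded mean-square input, these laws need a width at least of order $n$. Under the same requirements, Theorem III.6 gives width $O(\ln n)$ on a path and $O(\ln\ln n)$ on a balanced binary tree.

## V. Conclusion

For first-order stochastic agents with bounded uncertainty and bounded inputs, we determined the order of the best moment performance on every connected graph of bounded degree. On graphs of polynomial growth, we also determined the input bound needed for a fixed width, up to powers of $\ln\ln D$. The constants are conservative and were not optimized.

It remains open to close the $\ln\ln D$ gap and to decide whether Corollary III.8 holds without the growth assumption. Theorem III.3 uses the pointwise input bound, so it does not decide whether the logarithm in Theorem III.6 is necessary when only the mean-square input is limited.
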